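# Beyond Recompute-on-Demand: The Optimal KV-Cache Trade-off for Local Backtracking Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Backtracking lets a language model resume from any earlier prefix, but an evicted KV cache must first be recomputed. With traces of $H$ steps, this can multiply the work by a factor of order $H$. We determine how much of this cost is necessary for *local* selection rules, whose choice at a prefix depends only on that prefix and the search history below it. These include UCT, best-first search, and one-at-a-time sampling from a persistent pool with fixed weights. We charge one unit per generated or recomputed step, and store text and scores for free.

With a cache of $H+S$ steps, our deterministic executor reproduces any local search of $n$ steps exactly, generates at most $(1+\varepsilon)n$ steps, and does total work
$$O\!\left(\frac n\varepsilon\log\Big(2+\frac{H}{S+1/\varepsilon}\Big)\right).$$
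For $1/H\le\varepsilon\le1$ and large $n$, no executor with this generation budget does better in the worst case over local rules, even with randomization. For fixed $\varepsilon$, the optimal overhead is therefore $\Theta(\log H)$ with memory for one trace and constant with memory for two. Locality cannot be dropped: with memory for any fixed number $N$ of traces, reproducing beam search of width $2N+3$ can require overhead $\Omega(H/\log H)$.

## 1 Introduction

Test-time search improves reasoning by exploring several partial solutions, often under the guidance of a process reward model (PRM). Because PRM scores are noisy, it helps to return to prefixes that were passed over. Monte Carlo tree search does this, as do the persistent-pool methods of Tran et al. [1].

Storing a prefix as text is cheap, but continuing it requires the KV cache of all its steps. Tran et al. cache only the prefixes under expansion and rebuild the others when they are selected. They measure a small overhead on their benchmarks and name this recomputation as a limitation. In the worst case, almost every selection rebuilds a long trace. We ask whether bounded memory makes this cost unavoidable.

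We separate the *search*, which determines the prefixes to be generated, from the *executor*, which chooses the order of computation. Under many selection rules, the rest of the tree determines how long a subtree is explored, but not how it is explored. An executor that has loaded a subtree can then work ahead in it and replay the results later.

Working ahead has its own price, because the search may abandon the subtree. A fixed amount of speculation is too much for nearby prefixes and too little for distant ones. Separate allowances for each distance can waste tokens at every scale. We use one recursive allowance that grows as the executor climbs back from the prefix it came to extend.

**Contributions.** We give an executor for all local rules (Theorem 1) and a worst-case lower bound that matches it simultaneously in the horizon, the cache size and the generation budget (Theorem 2). In particular, UCT can be reproduced exactly with memory for two traces, $(1+\varepsilon)n$ generated steps and $O(n/\varepsilon)$ recomputation. We then show that no comparable executor exists for beam search or for the Greedy Selection rule of [1] (Theorem 3). Thus a rule that backtracks arbitrarily far can be much cheaper to run in bounded memory than one that never backtracks.

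## 2 Related Work

**Backtracking in LLMs.** Analyses of verifier-guided backtracking [4], particle filtering [5] and search with rewinding [6] count model or verifier queries. They do not charge for restoring an evicted prefix. Our results concern that cost and assume nothing about the quality of the PRM.

**KV-cache management.** PagedAttention [7] and SGLang [8] share cached prefixes between branches, which motivates our cache model. ETS [9] changes the search to encourage sharing, and ArborKV [10] uses the tree structure to decide what to retain. We keep the search and all model computations exact.

**Search with travel costs.** The closest theory is explorable heap selection, in which a walker reproduces best-first search on fixed keys. Karp, Saks and Wigderson [11] obtained $n\exp(O(\sqrt{\log n}))$ moves. Borst et al. [12] obtained $O(n\log^3 n)$ with randomization. Both use only polylogarithmic memory for keys. These algorithms, like budgeted exponential search [13], explore up to a key threshold, which an adaptive rule such as UCT does not provide. Their problem is a special case of ours with $S=0$, where Theorem 1 gives $O(n\log n)$ moves if keys may be stored freely. Theorem 2 uses a different local rule and says nothing about that special case.

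**Techniques.** Buffering the output of a subtree comes from funnelsort and its lazy variant [14, 15]. Separating small subtrees from a skeleton is standard [18], and sums of logarithms are familiar potentials from splay trees [16]. Our lower bounds use paging phases [17] and the sequentiality argument for hash chains (see [19]).

## 3 Problem Setup and Recompute-on-Demand Failure

### 3.1 Prefixes, outcomes and caches

Prefixes form a tree of depth at most $H$, rooted at the prompt. The $i$-th child of a prefix is obtained from the $i$-th draw of the generator there. A step is a token or a fixed-length block of tokens.

Each node has an *outcome*: its text, its score, and any random coins that the search uses at that node. Outcomes are fixed in advance and hidden until the node is generated. A random generator corresponds to a random table of outcomes.

The $n$ nodes generated by the search are *required*. An *executor* knows the selection rule and must generate all required nodes, in any order. It can then replay the search and return the same pool and answer. Any other node it generates is *wasted*.

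The cache is an ancestor-closed set of at most $H+S$ generated nodes, not counting the prompt. A *forward step* adds a node whose parent is cached. It is a generation if the node is new, and a recomputation otherwise. Eviction, storage of outcomes and bookkeeping are free. The *overhead* is the number of forward steps divided by $n$.

### 3.2 Local selection rules

A search consists of $T$ *descents*. A descent starts at the root and repeatedly moves to a child chosen by the rule. It ends when it reaches a node new to the search, which is then generated, or when the rule stops it. A rollout can be represented by one descent per step.

**Definition.** A rule is *local* if its choice at $v$ is a function of the outcomes on the path from the root to $v$ and of the endpoints and outcomes of the earlier descents through $v$.

| Method | Choice at $v$ | Local |
|---|---|---|
| UCT [2], PUCT [3] | Maximize an index of the children's counts, rewards and priors | Yes |
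| Best-first search over a persistent pool | Move toward the best priority below $v$ | Yes |
| Sampling one parent at a time with weight $r_{\rm PRM}^{\beta}$, for fixed $\beta$ | Choose a subtree, or a new draw at $v$, in proportion to its total weight | Yes |
| Beam search; Greedy Selection, Subpool Selection and Power Backtrack SMC [1] | Use ranks or rounds shared by the whole pool | Not in general |

*Table 1: Locality of selection rules. A best-first priority may depend on the prefix and on its own earlier draws.*

### 3.3 The failure of recompute-on-demand

Suppose the cache holds $NH$ steps and the search extends $4N$ disjoint traces in turn. Once their length reaches $H/2$, they contain at least $2NH$ nodes. An executor that follows the search order then needs at least $NH$ forward steps per round, under any eviction policy. Its overhead is $\Omega(H)$.

Reordering repairs this example. For adaptive rules, however, reordering generally requires speculation. Theorem 2 with $\varepsilon=1/H$ shows that an executor which wastes nothing has worst-case overhead $\Omega(H)$.

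## 4 Speculative Execution

### 4.1 Streams

The *stream* of $v$ lists $v$ and then the endpoints of $T$ descents started at $v$, in a search that initially contains only the path to $v$.

Suppose $v$ is the root or has a generated parent. Let $\operatorname{next}(v)$ be the first entry of its stream that the executor has not generated, or $\bot$ if there is none. The executor can compute it by replaying the rule on stored outcomes.

Call a node *live* if its subtree contains a required node that has not been generated, and *finished* otherwise. A finished node stays finished, and its descendants are finished. Only the analysis uses these notions.

**Lemma 1.** *For a local rule:*

1. *If $\operatorname{next}(v)=u$, then $\operatorname{next}(y)=u$ for every $y$ on the path from $v$ to $u$.*
2. *$\operatorname{next}(v)$ changes only when a node in the subtree of $v$ is generated.*
3. *If $v$ is live, then $\operatorname{next}(v)$ is required.*

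*Proof.* By locality, the entries of the stream of $v$ that lie in the subtree of $y$ form an initial segment of the stream of $y$. This gives (1). Applied to the root, it shows that the required nodes in any subtree are those in an initial segment of its stream, which gives (3). Part (2) follows from the definition. ∎

### 4.2 Master algorithm

For $0<\varepsilon\le1$, put
$$K=\lceil500/\varepsilon\rceil,\qquad q=\max\{1,\lfloor S/(3K)\rfloor\},\qquad \sigma=Kq .$$
Thus $\sigma=\Theta(S+1/\varepsilon)$.

The executor maintains a *skeleton*, which is an ancestor-closed set of generated nodes. The skeleton is partitioned into *chains*. These are downward paths of at most $\sigma$ nodes, each hanging from the bottom node of its parent chain. Initially the only chain consists of the root.

Every child of a skeleton node that lies outside the skeleton is the top of a *twig*, namely its subtree. The twig belongs to the chain containing its parent. Its *size* is its number of generated nodes, possibly zero.

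Each chain has a *credit*, which limits generation in its twigs. The root chain has infinite credit, and new chains start with zero.

**Algorithm 1: Master executor**

```
Settle(root chain)
while next(root) ≠ ⊥:
    Trip(root chain)
    Settle(root chain)
```

## 5 Algorithms

We describe the cache operations for $S\ge3K$. For smaller $S$, the same nodes are generated while only one path is cached (Appendix A.4).

### 5.1 Settling a chain

Settling serves a chain's demands on its own twigs. The path to the bottom of the chain stays cached throughout.

**Algorithm 2: Settle(B)**

```
while credit(B) > 0 and next(top B) lies in a twig of B:
    let c be the top of that twig and s its size
    load the twig
    batch: generate next(c), 1 + ⌊s/K⌋ times,
           stopping early if next(c) = ⊥
    subtract the number of generated nodes from credit(B)
    evict the twig, and promote it if its size is at least 2σ
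```

To *promote* a twig, move into the skeleton those of its nodes whose subtrees contain more than $\sigma$ generated nodes. Divide them into as few chains as possible. Also cut $B$ just below the node where the twig was attached. The upper part keeps the name and credit of $B$. The lower part, if nonempty, becomes a new chain and is evicted.

### 5.2 Ramped trips

Suppose $\operatorname{next}(\operatorname{top}B)$ lies in a twig of the chain $Z$. Define
$$\ell(B)=\operatorname{depth}(\operatorname{bottom}Z)-\operatorname{depth}(\operatorname{bottom}B),\qquad \lambda(B)=\ell(B)+2\sigma .$$
If $\operatorname{next}(\operatorname{top}B)=\bot$, set $\lambda(B)=\infty$.

A *trip* from $B$ has *length* $\ell=\ell(B)$ and *size* $\lambda=\lambda(B)$. It descends to $Z$, refills its credit, and climbs back. On the way up it launches smaller trips, subject to the *ramp*
$$g(d)=\min\{10d,\ 0.8\,\ell+0.1\,d\},\qquad 0\le d\le\ell. \tag{1}$$
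The *duration* of a trip is $\sigma$ times the number of refills in it, including its own and those of nested trips.

**Algorithm 3: Trip(B)**

```
let Z = B_0, B_1, ..., B_m = B be the chains from Z up to B
let d_i = depth(bottom Z) − depth(bottom B_i)
load B_0, ..., B_{m−1}
refill: credit(Z) ← q
t ← 0
for i = 0, ..., m−1:                         (stage i)
    Settle(B_i)
    while t + λ(B_i) ≤ g(d_i):
        Trip(B_i), and add its duration to t
        Settle(B_i)
    evict B_i
```

The bound $g(d)\le10d$ lets us charge wasted work to a path that has become finished. The bound $g\le0.9\ell$ makes nested trips shrink. Finally, $g(d)$ exceeds $d$ in geometric mean. A trip that accomplishes little therefore leaves its chains with more distant demands than before, and this cannot continue indefinitely.

Write
$$\Lambda=\log\Big(2+\frac{H}{S+1/\varepsilon}\Big).$$

**Theorem 1 (Upper bound).** *For every local rule, every outcome table, every $S\ge0$ and every $0<\varepsilon\le1$, Algorithm 1 generates all $n$ required nodes with a cache of $H+S$ steps. It generates at most $(1+\varepsilon)n$ nodes and makes $O(n\Lambda/\varepsilon)$ forward steps. The implied constant is absolute.*

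The executor is deterministic and does not need to know $n$. Because it reproduces the search exactly, every accuracy guarantee for the search carries over.

## 6 Lower Bounds

**Theorem 2 (Matching lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $H\ge2$, $S\ge0$, $1/H\le\varepsilon\le1$ and $n\ge C(H+S)$. There is a local rule with i.i.d. outcomes that generates exactly $n$ nodes, for which every randomized executor with a cache of $H+S$ steps and at most $(1+\varepsilon)n$ expected generations makes at least $c\,n\Lambda/\varepsilon$ forward steps in expectation.*

Each doubling of the spare memory therefore removes about $1/\varepsilon$ from the optimal overhead, up to constants, until the spare memory is comparable to one trace.

Greedy Selection [1] repeatedly expands the $M$ highest-scoring prefixes of the persistent pool. It is Subpool Selection with the subpool equal to the whole pool.

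**Theorem 3 (Locality cannot be dropped).** *Fix $N\ge1$ and put $M=2N+3$. There is $c_N>0$ such that, for all large $H$, some random outcome table has the following properties. Greedy Selection with $M$ parents and two children per parent coincides with beam search and generates $n=2MH$ nodes. Every randomized executor with a cache of $NH$ steps makes at least $c_N\,nH/\log H$ forward steps in expectation, however many nodes it wastes.*

In this table the two children of a prefix have prescribed roles, as when a generator returns two distinct continuations. Recompute-on-demand has overhead at most $H$, so on this instance no executor improves on it by more than an $O_N(\log H)$ factor.

## 7 Conclusion

We determined the worst-case trade-off between cache size, extra generation and recomputation for local search rules. Memory for two traces makes the overhead independent of the horizon. Selection across the whole pool can rule this out.

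Our cost model is sequential and does not represent batching, parallel prefill, bookkeeping time or the dependence of attention cost on context length. The constants are large and unoptimized, and we report no experiments. We do not determine the cost of Subpool Selection with a proper random subpool, or of Power Backtrack SMC.

## Appendix A: Proof of Theorem 1

Let $n'$ be the total number of generated nodes. Put $L=\log(2+H/\sigma)=O(\Lambda)$, using natural logarithms. A chain or twig is called live or finished according to its top node.

### A.1 Basic counts

**Lemma 2.**

1. *A trip of size $\lambda$ has duration at most $0.9\lambda$ and launches only trips of size at most $0.9\lambda$. Throughout stage $i$, $t\le g(d_i)$.*
2. *The executor terminates with all required nodes generated.*
3. *There are at most $n'/\sigma$ promotions and $6n'/\sigma$ non-root chains. The final sizes of all twigs that ever exist sum to at most $4n'$.*
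4. *There are at most $(K+6)n'/\sigma$ trips.*

*Proof.* (1) A launched trip has size at most $g(d_i)\le0.9\ell$. By induction on size, its duration is at most its size, so the launch condition preserves $t\le g(d_i)$. The total duration is at most $\sigma+0.9\ell\le0.9\lambda$.

(2) Trips terminate by (1), since settling a non-root chain uses up finite credit. By Lemma 1(1), each trip from the root generates $\operatorname{next}(\text{root})$, as does each batch of the root chain. This node is required, and there are only $n$ such nodes.

(3) A twig is created with size at most $\sigma$ and promoted at size at least $2\sigma$. Hence there are at most $n'/\sigma$ promotions.

A batch starts at size below $2\sigma$ and generates at most $2q$ nodes, so every twig has size below $3\sigma$. The nodes promoted from it form a tree with at most two leaves, because each leaf has more than $\sigma$ generated nodes in its subtree. They therefore form at most three paths, with fewer than $3\sigma$ nodes in total, and need at most five chains. The cut creates at most one more.

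The sizes of promoted twigs sum to at most $3n'$. The twigs remaining at the end are disjoint and contribute at most $n'$.

(4) Call a chain *settled* if the loop condition of Algorithm 2 fails for it. New chains are settled, and a trip settles each chain before leaving it. Nothing in the subtree of that chain changes until it is loaded again. Thus, when a trip starts from $B$, both $B$ and all chains below it are settled.

By Lemma 1(1), $\operatorname{next}(\operatorname{top}Z)$ lies in a twig of $Z$, so $\operatorname{credit}(Z)\le0$. Consecutive refills of a chain are therefore separated by at least $q$ generations in its twigs. Each trip makes one refill of its own, so there are at most $6n'/\sigma+n'/q$ trips. ∎

### A.2 Wasted generation

Call a refill *idle* if the refilled chain is finished at that time.

**Lemma 3.** *There are at most $70n'/\sigma$ idle refills.*

*Proof.* A trip launched from a live chain descends toward a required node, by Lemma 1(3). Its own refill is therefore not idle. The root is live whenever it launches a trip. Hence every idle refill occurs inside a trip $E$ with two properties: $E$ was launched from a live chain, and $E$ directly launches a trip containing that refill from a finished chain.

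For each such $E$, let $i$ be the last stage in which it launches a trip from a finished chain. Then $i\ge1$, since $g(0)=0$. Define the *period* of $E$ to run from its start to the end of stage $i$. By Lemma 2(1), this period contains at most $10d_i/\sigma$ refills other than the refill of $E$ itself.

Charge the period to the nodes of $B_1,\ldots,B_{i-1}$ and to the top of $Z$, with chains taken as they were at the start of $E$. These nodes were then live, because they were ancestors of the demanded node. They are finished by the end of the period, because they lie below $\operatorname{top}B_i$.

Periods are nested or disjoint in time. The maximal ones contain all idle refills and charge disjoint sets of nodes, since a node becomes finished only once. Charging $\sigma$ to the top of $Z$ and one to each other node covers $d_i$. The values $d_i$ of the maximal periods therefore sum to at most $n'+\sigma\cdot6n'/\sigma=7n'$. ∎

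**Lemma 4.** $n'\le(1+\varepsilon)n$.

*Proof.* First consider a batch that starts on a live twig of size $s$. Its first node is required, and it wastes nodes only after the twig becomes finished. It thus wastes at most $s/K$ nodes, and this happens at most once per twig. By Lemma 2(3), such batches waste at most $4n'/K$ nodes.

Now consider a batch that starts on a finished twig of $B$. Then $\operatorname{next}(\operatorname{top}B)$ is not required, so $B$ is finished. It is not the root chain, since a finished root has $\operatorname{next}=\bot$. The batch uses credit from an idle refill or from the last refill made while $B$ was live.

Each refill permits at most $3q$ generations, including the overshoot of the final batch. These batches therefore waste at most
$$3q\,(70+6)\,n'/\sigma=228n'/K$$
nodes. Altogether $n'-n\le232n'/K\le\varepsilon n'/2$, which gives the claim. ∎

### A.3 Total length of the trips

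For a chain $B$, define
$$\rho(B)=\min\{\lambda(B),H+2\sigma\}+10\sigma .$$
The values of $\log\rho$ lie in an interval of length at most $L$. Define the *gain* of a trip by
$$\Gamma=\sum_{i<m}|B_i|\,\log\frac{\rho_{\rm out}(B_i)}{\rho_{\rm in}(B_i)} .$$
Here $|B_i|$ and $\rho_{\rm in}$ are measured at the start of the trip, and $\rho_{\rm out}$ at the end of stage $i$.

**Lemma 5.** *The gains of all trips sum to at most $3n'L$.*

*Proof.* Assign each logarithmic term to each node of its chain. Between the end of a chain's stage and its next loading, $\rho$ does not change. The terms assigned to a fixed node therefore telescope to at most $L$, unless a cut detaches the node from the top of its chain.

A detachment leaves one unmatched term and starts a new telescoping sum, which adds at most $2L$. Each promotion detaches at most $\sigma$ nodes. The total is at most $L(n'+2\sigma\cdot n'/\sigma)$. ∎

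**Lemma 6.** *Suppose a trip of length $\ell$ and size $\lambda$ directly launches trips $e$ of sizes $\lambda_e$ and durations $\tau_e$. Then*
$$\Gamma\ \ge\ 0.69\,\ell-30\sigma L-10\sum_e\tau_e\log\frac{10\lambda}{\lambda_e}. \tag{2}$$

*Proof.* The case $\ell=0$ is immediate. Otherwise, let $t_i$ be the value of $t$ at the end of stage $i$, and define
$$R(x)=g(x)-t_i\qquad\text{for }d_i<x\le d_{i+1}.$$
This interval has length $|B_i|\le\sigma$. By Lemma 2(1), $0<R(x)\le g(x)$.

By Lemma 1(1), $\rho_{\rm in}(B_i)=d_i+12\sigma\le x+12\sigma$. At the end of the stage, the launch condition fails, so $\lambda(B_i)>g(d_i)-t_i$. Since $g\le H$ and $g$ is $10$-Lipschitz, $\rho_{\rm out}(B_i)\ge R(x)$. Consequently,
$$\Gamma\ge\int_0^\ell\log\frac{g(x)}x\,dx-\int_0^\ell\log\frac{x+12\sigma}{x}\,dx-\int_0^\ell\log\frac{g(x)}{R(x)}\,dx. \tag{3}$$

Since $g(x)/x\ge\min\{10,0.8\ell/x\}$, the first integral is at least $(0.92+\log0.8)\ell\ge0.69\ell$. The second is at most $12\sigma\big(1+\log(1+\ell/(12\sigma))\big)\le30\sigma L$.

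For the third, view $R$ as a function that rises with slope at least $0.1$ and drops by $\tau_e$ at the position of each launch. Just before that drop its value is at least $\lambda_e$. Just after it, its value is at least $\lambda_e-\tau_e\ge\lambda_e/10$. We claim that, for every $r>0$,
$$\operatorname{Leb}\{x:R(x)<r\le g(x)\}\ \le\ 10\sum_{e:\ \lambda_e<10r}\tau_e. \tag{4}$$

If $g$ never reaches $r$, there is nothing to prove. Otherwise, follow the deficit $(r-R)_+$ from the point where $g=r$.

- The initial deficit is the total duration of the earlier launches, all of which have $\lambda_e\le r$.
- A later launch with $\lambda_e\ge10r$ leaves the deficit at zero.
- Any other launch increases the deficit by at most $\tau_e$.
- While the deficit is positive, it decreases at rate at least $0.1$.

These facts prove (4). Integrating (4) against $dr/r$ over $(0,\ell]$ bounds the third integral in (3) by $10\sum_e\tau_e\log(10\ell/\lambda_e)$. This proves (2). ∎

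Now sum (2) over all trips. A refill contributes $\sigma$ to the duration of every trip containing it. These trips have sizes $\lambda_0>\cdots>\lambda_p$ in $[2\sigma,H+2\sigma]$, with $\lambda_{i+1}\le0.9\lambda_i$. Hence
$$\sum_{i<p}\log\frac{10\lambda_i}{\lambda_{i+1}}\le L\Big(1+\frac{\log10}{\log(10/9)}\Big)\le23L .$$
The number of refills equals the number of trips. Lemmas 5 and 2(4) therefore give
$$0.69\sum_{\rm trips}\ell\ \le\ 3n'L+260\,\sigma L\cdot\frac{(K+6)n'}{\sigma}=O(Kn'L). \tag{5}$$

### A.4 Forward steps and memory

Suppose $S\ge3K$. The cache holds one path from the root and one twig, so it contains at most $H+3\sigma\le H+S$ nodes.

Loading chains costs the total length of the trips. Loading a twig costs at most $K$ times the number of nodes generated in its batch, unless the batch stops early. An early stop occurs at most once per twig, by Lemma 1(1). Twig loading thus costs at most $(K+4)n'$.

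If $S<3K$, then $\sigma=K$. Keep only one path cached. For each generation, move from the bottom of the current chain to the new node and back. This costs $O(\sigma)=O(K)$ forward steps per generated node.

In both cases, (5) and Lemma 4 bound the total by $O(Kn'L)=O(n\Lambda/\varepsilon)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 The instance

We choose an even integer $k\ge2$, a number of levels $G=\Omega(\Lambda)$, and lengths $\ell_j=(2k)^{j-1}\ell_1$ such that
$$\sum_{j\le G}\ell_j\le H-1,\qquad (k-1)\ell_1\ge3(S+1),\qquad \varepsilon\ell_1\ge\tfrac12. \tag{6}$$

If $3(S+1)+\lceil1/\varepsilon\rceil\le H-1$, take this number as $\ell_1$, take $k=2$, and take $G$ as large as (6) allows. Otherwise $\Lambda=O(1)$. In that case take $G=1$, $\ell_1=H-1$, and the smallest admissible $k$. In both cases $k\ell_G=O(H+S)$.

Put $m_j=16Gk\ell_j$. Each node carries a *$j$-flag* with probability $1/m_j$, independently over nodes and levels.

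The search first generates a path to depth $H-1-\sum_j\ell_j$. Its last node is a level-$G$ *host* and receives all later descents. Hosts behave as follows.

- A level-$0$ host generates a fresh child at every descent.
- A level-$j$ host, for $j\ge1$, runs *episodes* one after another. An episode takes $k$ fresh children and sends descents to them cyclically. Each child grows into a *stem* of $\ell_j$ nodes. The last node of the stem is a level-$(j-1)$ host and receives the later descents into that stem.
- A level-$j$ episode ends as soon as one of its descents generates a node with a $j$-flag.

This rule is local, and every descent generates a new node. Run it for $n$ descents.

Let $a_j$ be $k\ell_j$ times the expected number of level-$j$ episodes. Every episode is the first at its host or follows a $j$-flag. The expected number of required nodes with a $j$-flag is $n/m_j$. Each level-$(j+1)$ episode creates at most $k$ hosts, so
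$$a_j\le\frac n{16G}+\frac{a_{j+1}}2\quad(j<G),\qquad a_G\le\frac n{16G}+k\ell_G .$$
For a large enough constant $C$, it follows that
$$H+\sum_ja_j\le H+\frac n8+2k\ell_G\le\frac n4. \tag{7}$$

Call a required node *$j$-deep* if it lies strictly below the last node of a level-$j$ stem. By (7), the expected number of $j$-deep nodes is at least $3n/4$ for every $j$.

### B.2 Reordering causes waste

A *level-$j$ inversion* is a pair of required nodes in the same level-$j$ episode that the executor generates in the opposite order from the search. Let $I_j$ be their number.

**Lemma 7.** *The expected number of wasted nodes is at least $\sum_j\mathbb E[I_j]/m_j$.*

*Proof.* The *uninterrupted sequence* of a level-$j$ episode lists the nodes it would generate if it received descents forever and ignored $j$-flags. This sequence depends only on flags of lower levels.

For a required node $u$ in such an episode, let $X_j(u)$ count the nodes that follow $u$ in this sequence but that the executor generates before $u$. Set $X_j(u)=0$ for all other nodes. Then $I_j\le\sum_uX_j(u)$.

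Changing only the $j$-flag of $u$ does not change $X_j(u)$. Indeed, neither the search nor the executor reads that flag before generating $u$. Hence
$$\mathbb E\big[X_j(u)\,\mathbf 1\{u\text{ has a }j\text{-flag}\}\big]=\mathbb E[X_j(u)]/m_j .$$
When $u$ has the flag, its episode ends, so all nodes counted by $X_j(u)$ are wasted.

It remains to check that no wasted node $w$ is counted twice. A level-$j$ episode has at most one required node with a $j$-flag, so $w$ is counted at most once at level $j$. If it is counted there, it belongs to the uninterrupted level-$j$ sequence. Each lower-level episode containing $w$ then reaches $w$ without being ended by a flag, so $w$ is not counted at a lower level. ∎

### B.3 Little reordering causes recomputation

For each level-$j$ episode, list its $j$-deep nodes in the executor's order. Divide this list greedily into maximal *phases*, each using at most $k/2$ stems. Let $P_j$ be the total number of level-$j$ phases, and let $F$ be the number of forward steps.

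**Lemma 8.** $\mathbb E[F]\ge\frac1{12}\sum_jk\ell_j\,\mathbb E[P_j]$.

*Proof.* Consider a phase that is not the last in its episode. When its first node is generated, the path to the end of one stem is cached. By (6), the remaining capacity is
$$S+1+\sum_{i<j}\ell_i\le\frac{(k-1)\ell_j}3+\frac{\ell_j}3=\frac{k\ell_j}3 .$$
By the time the first node of the next phase is generated, $k/2$ other stems must each have been fully cached. This takes at least $k\ell_j/6$ forward steps on the stems of this episode.

These steps are distinct for different phases, episodes and levels. Thus
$$\mathbb E[F]\ge\frac16\sum_j\big(k\ell_j\,\mathbb E[P_j]-a_j\big).$$
Now use $\sum_ja_j\le n/4$ and $F\ge n$. ∎

**Lemma 9.** $\displaystyle \mathbb E[P_j]\ge\frac{(3n/4)^2}{32\,\mathbb E[I_j]+4kn}$.

*Proof.* Take a phase with $x\ge4k$ nodes, and list them in the search order. Any $k/2+1$ consecutive entries include two from the same stem. Since the search visits stems cyclically, at least $k/2$ deep nodes from stems unused by the phase lie between those two.

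Apply this to consecutive blocks between entries $\lceil x/4\rceil$ and $x+1-\lceil x/4\rceil$. We obtain at least $x/2-k\ge x/4$ deep nodes outside the phase. Each has at least $x/4$ nodes of the phase on either side in the search order. The executor generates it before or after the entire phase, so it forms at least $x/4$ inversions with that phase.

The phase is therefore involved in at least $x^2/16$ inversions. An inversion involves at most two phases. Including the phases with $x<4k$ gives
$$\sum_{\rm phases}x^2\le32I_j+4kn .$$
Finally, $\mathbb E\sum x\ge3n/4$, and Cauchy–Schwarz gives $(\mathbb E\sum x)^2\le\mathbb E[P_j]\,\mathbb E\sum x^2$. ∎

Suppose the expected waste is at most $\varepsilon n$. By Lemma 7, at least half the levels satisfy
$$\mathbb E[I_j]\le\frac{2\varepsilon n\,m_j}{G}=32\,\varepsilon k\ell_jn .$$
For these levels, Lemma 9 and $\varepsilon\ell_j\ge1/2$ give $k\ell_j\,\mathbb E[P_j]=\Omega(n/\varepsilon)$. Lemma 8 now gives $\mathbb E[F]=\Omega(Gn/\varepsilon)=\Omega(n\Lambda/\varepsilon)$. ∎

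## Appendix C: Proof of Theorem 3

### C.1 The instance

Put $W=2N+2$, so that $M=W+1$. A node at depth $d$ has a *class* $c\in\{0,\ldots,4\}$ and score $(5d+c)/(5H+5)$. Deeper nodes always score higher. Greedy Selection therefore chooses the best $M$ of the newest $2M$ nodes, exactly as beam search does.

Among the $2M$ initial nodes, $W$ are *carriers*, one for each of $W$ lineages, and one is a *spare*. These have class $4$, and the rest have class $0$.

The remaining rounds are grouped in pairs. Each pair of rounds is assigned an ordered pair $(a,b)$ of distinct lineages, cycling through all such pairs. Classes not specified below are $0$.

*First round.* Each carrier has a *main* child of class $4$ and a *side* child. The side child in lineage $b$ has class $2$. The side child in lineage $a$ has class $3$ or $1$, according to an independent fair bit in its outcome. The search selects all $W$ main children and exactly one of these two side children.

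*Second round.* The first child of each main node is a carrier of the same lineage. It has class $4$, except in lineage $b$, where it has class $2$. The side node of $b$ has two children of class $4$: a carrier of $b$ and a spare. The side node of $a$ has one child of class $4$, which is a spare.

In either case the search again selects one carrier per lineage and one spare. Lineage $b$ continues through its main or side node according to the bit drawn in lineage $a$. Every class depends only on the node's position and its own bit, so these rules define a fixed PRM.

### C.2 The lineages cannot be run ahead

Let $v_{t,a}$ be the selected carrier of lineage $a$ after $t$ pairs of rounds. It has depth $2t+1$. Let $\tau_t$ be the time at which the executor has generated all $W$ of these carriers. Put $r=W^2\lceil5\log_2H\rceil$.

Consider only the first $H^2$ forward steps, and fix $t$ and $a\ne b$. Before generating $v_{t,a}$, the executor has seen no bit below that node. Its behavior up to then is independent of those bits.

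The next $r$ pairs of rounds include at least $5\log_2H$ that are assigned $(a,b)$. Each reads a fresh fair bit below $v_{t,a}$, and that bit determines a branch on the path to $v_{t+r,b}$. Any node generated before $v_{t,a}$ therefore equals $v_{t+r,b}$ with conditional probability at most $H^{-5}$. For $a=b$, the node $v_{t+r,b}$ is a descendant of $v_{t,a}$ and cannot be generated first.

A union bound over $t$, $a$, $b$ and the generated nodes gives failure probability at most $W^2H^{-2}$. Thus, for large $H$, with probability at least $1/2$ one of the following holds:

- the executor makes more than $H^2$ forward steps; or
- for every $t$, all carriers $v_{t+r,b}$ are generated after $\tau_t$.

In the second case, take $t$ with $2t+1\ge H/2$. Between $\tau_t$ and $\tau_{t+r}$, each of $W$ disjoint paths of length at least $H/2$ must be cached at some time. At most $NH$ nodes are cached at $\tau_t$, so this interval contains at least $WH/2-NH=H$ forward steps.

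There are $\Omega(H/r)$ disjoint intervals of this kind. The expected number of forward steps is therefore $\Omega_N(H^2/\log H)$. Since $n=2MH$, this is $\Omega_N(nH/\log H)$. ∎
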